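\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\tr}{\operatorname{tr}}

\title{Beyond Margin Assumptions: Sharp Consistency Rates for\\ Sinkhorn Boundary Outlier Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sinkhorn Boundary Outlier Generation (SBOG) produces synthetic outliers by thresholding and maximizing an energy estimated from $n$ latent samples. The consistency theorem of Sun and Liu for this sampler assumes that near-ties in these decisions are rare. We remove that assumption for the cosine cost on the unit sphere, the geometry in which SBOG is run. Below an explicit critical level, the energy of a proposal has a bounded density. The bound holds for every reference distribution and does not grow with the dimension. For reference distributions of finite Fisher information, it yields the optimal total variation rate $n^{-1/2}$ when the sampler operates below that level. The level is sharp up to a shift of two in the dimension: beyond it, no algorithm can guarantee a rate faster than $n^{-1/4}$. With no restriction on the level, we prove consistency for every non-uniform reference density, and convergence to a sample-independent law. For bounded densities the rate is polynomial, and in low dimension its worst-case exponent is proportional to the Sinkhorn temperature.
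\end{abstract}

\section{Introduction}

Synthetic outliers are used to test a model on cases that its training set does not contain. A generator of such cases is itself fitted to a finite sample, and it works where that sample is thin. It therefore matters whether its output reflects the underlying distribution or the accidents of the sample. Sun and Liu \cite{sl} raise this question for their method, Sinkhorn Boundary Outlier Generation (SBOG). SBOG scores latent points by the Sinkhorn Outlier Energy (SOE), perturbs the highest-scoring data points, and returns the highest-scoring perturbation that passes an energy test and a semantic test.

However, both of their statistical guarantees rest on assumed margins. Their thresholding result \cite[Theorem 3.4]{sl} concerns a fixed finite pool whose energies avoid the threshold. Their consistency result \cite[Theorem 3.5]{sl} bounds the total variation distance between the empirical and population samplers by
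\begin{equation}\label{eq:old}
2\{a_n+b_n(e_n)\}/p_0 .
\end{equation}
Here $e_n$ is the uniform energy error, $a_n$ is the fraction of wrongly chosen anchors, $b_n$ is the probability of a near-tie, and $p_0$ bounds the acceptance probability from below. That $a_n+b_n(e_n)\to0$ is a hypothesis of the theorem. Their Appendix D derives a rate after postulating a margin exponent, and leaves open the convergence to a law that does not depend on the sample. Work on density level sets relies on hypotheses of the same kind \cite{polonik,rv,cgw}.

We start from the special form of SOE. On the sphere in $\mathbb R^m$, at temperature $\eps$, its Hessian is a multiple of the identity minus a positive semidefinite matrix of trace at most $1/\eps$. The first term acts in all $m-1$ directions, and the second can cancel it in only a limited number of them. This rules out plateaus at low energy, whatever the reference distribution. We build the following results on this observation.
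\begin{itemize}
\item \textbf{The margin is automatic below a critical level.} If the semantic test confines proposals below an explicit level $s_{m-3}$, then $b_n(t)$ is at most linear in $t$ and in the number of proposals, for every reference distribution. With finite Fisher information the same inequality controls the anchors and gives the rate $n^{-1/2}$ (Theorems \ref{thm:anti} and \ref{thm:main}). At the dimension and temperature of the image experiments in \cite{sl}, the level is about $0.974$.
\item \textbf{Consistency needs no margin in any dimension.} SBOG is consistent for every non-uniform reference density, at a polynomial rate if the density is bounded. For a fixed threshold it converges to a sample-independent law (Theorem \ref{thm:all}).
\item \textbf{The rates and the level are sharp.} Lower bounds against all algorithms match the rate $n^{-1/2}$, show that it fails above $s_{m-1}$, and show that the exponent can fall to order $\eps$ in low dimension (Theorem \ref{thm:lower}).
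\end{itemize}

\section{Preliminaries}

\subsection{Sinkhorn Outlier Energy}

Let $\mathcal Z=S^{m-1}$, $m\ge2$, with uniform probability measure $\omega$. We use the cosine cost $d(v,u)=1-\langle v,u\rangle=\frac12\|v-u\|^2$ and a temperature $0<\eps\le1$. The theorems of \cite{sl} allow a general cost, but both of their experimental pipelines use this one. The bank $(z_i,y_i)_{i\le n}$ is i.i.d., the labels $y_i$ take $N_{\rm cl}$ values, and $z_i\sim\nu$.

\begin{definition}[SOE \cite{sl}]
With $k(v,u)=e^{-d(v,u)/\eps}$, set $K^\nu(v)=\int k(v,u)\,d\nu(u)$ and $E^\nu=-\eps\log K^\nu$.
\end{definition}

We write $K,E$ for these functions and $\widehat K,\widehat E$ for their versions under the empirical measure of the $z_i$. All energies lie in $[0,2]$. The Gibbs measure at $v$ is $dG_v=k(v,\cdot)\,d\nu/K(v)$.

Derivatives on $\mathcal Z$ are Riemannian. A probability measure $P=\psi^2\omega$, with $\psi\ge0$ in the Sobolev space $H^1(\mathcal Z)$, has Fisher information $\mathcal F(P)=4\int\|\nabla\psi\|^2d\omega$. For a smooth positive density $f$, this equals $\int\|\nabla\log f\|^2dP$.

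\subsection{Outlier Generation}

Each class $y$ has a unit prototype $t_y$ and a semantic cap $\mathcal C_y=\{v:\langle v,t_y\rangle\ge\tau_{\rm sem}\}$, where $0\le\tau_{\rm sem}<1$. Let $P_z$ be the law of $(z+\eta)/\|z+\eta\|$ with $\eta\sim\mathcal N(0,\sigma^2I_m)$. Its density $f_z(v)$ with respect to $\omega$ is positive and smooth in $(z,v)$. Hence $0<\underline f\le f_z\le\overline f<\infty$, with constants depending on $m$ and $\sigma$.

Given an energy function, the sampler of \cite[Algorithm 1]{sl} takes the $A$ bank points of highest energy as anchors. Its threshold is either a constant, or a fixed order statistic of the bank energies plus a nonnegative constant. One round draws a uniform anchor $(z,y)$ and independent proposals $V_1,\dots,V_M\sim P_z$. A proposal is feasible if it lies in $\mathcal C_y$ and its energy is at least the threshold. The sampler returns $y$ and the feasible proposal of highest energy, and starts a new round if there is none. Ties are broken by index. A sampler that never stops has output $\bot$.

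Conditionally on the bank, $Q_n^{\rm SBOG}$ and $Q_n^\star$ are the output laws under $\widehat E$ and $E$. The corresponding anchor sets are $\widehat I,I^\star$, and the thresholds are $\widehat\tau_n,\tau_n^\star$. As in \cite{sl}, put $a_n=|I^\star\setminus\widehat I|/A$ and let $p_n^\star$ be the success probability of one population round. Let $b_n(t)$ be the probability that, in this round, some proposal in the cap has $|E(V_j)-\tau_n^\star|\le2t$, or the two largest feasible energies differ by at most $2t$. A bound with denominator $p_n^\star=0$ is read as $+\infty$.

\begin{definition}[Attainable threshold]
The threshold is attainable if there is a constant $\bar\tau$ with $\Pr(\tau_n^\star\le\bar\tau)\to1$ such that every cap contains a point where $E>\bar\tau$.
\end{definition}

This says that every class has outliers to generate. When $\tau_n^\star\le\bar\tau$, a population round from any anchor succeeds with probability at least
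\begin{equation}\label{eq:p0}
p_0:=\underline f\,\min_y\omega(\mathcal C_y\cap\{E>\bar\tau\})>0 .
\end{equation}

\section{Margin-Free Guarantees for SBOG}

\subsection{Outlier Sampling below the Critical Level}

\begin{definition}[Critical levels]
For $q>0$, let $s_q$ be the root in $(0,1)$ of $q\eps(1-s)=1-(1-s)^2$, that is,
\[
s_q=1+\frac{q\eps}{2}-\sqrt{1+\frac{q^2\eps^2}{4}} .
\]
\end{definition}

The level $s_q$ increases with $q$ and satisfies $s_q>1-1/(q\eps)$.

\begin{theorem}[Distribution-free anti-concentration of SOE]\label{thm:anti}
Let $m\ge4$ and $0\le s<s_{m-3}$, and let $\nu$ be any probability measure on $\mathcal Z$. For every $P$ with $\mathcal F(P)<\infty$ and every bounded interval $H\subset(-\infty,s]$,
\[
P(E\in H)\le\rho(P)\,|H|,
\qquad
\rho(P):=\frac1{s_{m-3}-s}\left(2+\frac{\mathcal F(P)}{2(m-3)}\right).
\]
Moreover, for every $z\in\mathcal Z$,
\[
\rho(P_z)\le\rho_\sigma:=\frac{2(1+\sigma^{-2})}{s_{m-3}-s}.
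\]
\end{theorem}

The proof is in Appendix \ref{app:anti}. The measure $\nu$ may be discrete or multimodal, and $H$ may contain critical values of $E$. To apply the theorem we need the size of the energy error. For $s\ge0$ and $\delta\in(0,1)$, put
\[
\kappa=e^{-s/\eps},
\qquad
r_n=7\eps\sqrt{\frac{\log\{16/(\kappa\delta)\}}{n\kappa}} .
\]
The next lemma follows from standard concentration of covariance matrices.

\begin{lemma}[Uniform energy estimation]\label{lem:energy}
If $r_n\le\eps$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:good}
|\widehat E-E|\le r_n\ \text{ on }\{E\le s\},
\qquad
\widehat E\ge\min\{E-r_n,\,s\}\ \text{ on }\mathcal Z .
\end{equation}
\end{lemma}

\begin{theorem}[Margin-free stability of SOE thresholding]\label{thm:thr}
On the event \eqref{eq:good}, for every $\tau\le s$, the set $\mathcal D_\tau$ on which $\mathbf 1\{\widehat E\ge\tau\}\ne\mathbf 1\{E\ge\tau\}$ is contained in $\{|E-\tau|\le r_n\}$. If also $m\ge4$ and $\tau+r_n\le s<s_{m-3}$, then
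\[
\sup_{z\in\mathcal Z}P_z(\mathcal D_\tau)\le2\rho_\sigma r_n .
\]
\end{theorem}

The second claim covers the proposals that SBOG actually draws, whose anchors depend on the bank. For a pool $\mathcal V$ with energy margin $\Delta_E$ and $K\ge\underline K$ on $\mathcal V$, taking $\kappa=\underline K$ in \eqref{eq:good} shows that all decisions are correct once
\[
n>\frac{49}{\underline K}\max\Big\{1,\frac{\eps^2}{\Delta_E^2}\Big\}\log\frac{16}{\underline K\delta}.
\]
The corresponding bound in \cite[Theorem 3.4]{sl} scales as $\underline K^{-2}\log(|\mathcal V|/\delta)$. We now state our main result.

\begin{theorem}[Root-$n$ population-SOE consistency]\label{thm:main}
Let $m\ge4$, suppose that $E\le s$ on every cap for some $s<s_{m-3}$, and let $r_n\le\eps$.
\begin{enumerate}
\item[(a)] For every $\nu$, $A$ and $t>0$, we have $b_n(t)\le6M\rho_\sigma t$. With probability at least $1-\delta$,
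\begin{equation}\label{eq:main}
\TV(Q_n^{\rm SBOG},Q_n^\star)\le\frac{a_n+6M\rho_\sigma r_n}{p_n^\star}.
\end{equation}
\item[(b)] Suppose also that $\mathcal F(\nu)<\infty$, $A\ge\alpha n$ and $\nu(E>s)\le\alpha/2$ for some $\alpha>0$. With probability at least $1-2\delta$,
\[
\TV(Q_n^{\rm SBOG},Q_n^\star)\le\frac1{p_n^\star}
\left[\Big(6M\rho_\sigma+\frac{4\rho(\nu)}{\alpha}\Big)r_n
+\frac1\alpha\sqrt{\frac{8\log(2/\delta)}{n}}\right].
\]
For an attainable threshold, the distance is therefore $O_{\mathbb P}(n^{-1/2})$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:sampler}. For comparison, the covering argument in \cite[Appendix D]{sl} bounds $e_n$ by a quantity of order $\eps(\min_{\mathcal Z}K)^{-1}\sqrt{m\log n/n}$, and a margin exponent must then be assumed. In (b) the exponent is proved to be one and there is no $\log n$. The bracket depends on $m$ only through $s_{m-3}$, which improves with $m$, and through the Fisher information per dimension. Total variation contracts under a shared decoder, so all our bounds on it also hold for decoded outliers.

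\begin{remark}[Checking the hypotheses]\label{rem:check}
Let class $y$ have probability $\pi_y$ and latent mean $\mu_y$. Jensen's inequality gives $E(v)\le1-\langle v,\mu_y\rangle+\eps\log(1/\pi_y)$. The caps therefore lie below the critical level whenever
\[
\min_{v\in\mathcal C_y}\langle v,\mu_y\rangle\ge\eps\log\frac1{\pi_y}+\frac1{(m-3)\eps}
\qquad\text{for all }y .
\]
The condition $\nu(E>s)\le\alpha/2$ then holds if a data point fails its own semantic test with probability at most $\alpha/2$.
\end{remark}

\subsection{Consistency in Every Dimension}

Above the critical level the energy can be very flat, but analyticity limits how flat. Let $\Omega=\max E-\min E$. We show in Lemma \ref{lem:holder} that $\Omega>0$ unless $\nu=\omega$. With the absolute constant $c_0\in(0,1)$ of that lemma, put
\[
\gamma=\frac{c_0}{\eps^{-1}+\log(2/\Omega)} .
\]

\begin{theorem}[Consistency without margins]\label{thm:all}
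Let $m\ge2$, and let $\nu\ne\omega$ have a density with respect to $\omega$. Let $A=\lceil\alpha n\rceil$ with $\alpha\in(0,1)$, and let the threshold be attainable.
\begin{enumerate}
\item[(a)] $\TV(Q_n^{\rm SBOG},Q_n^\star)\to0$ in probability. If the density is bounded, the distance is $O_{\mathbb P}(n^{-\gamma/2})$.
\item[(b)] Let the threshold be constant, and choose $\xi_\alpha$ with $\nu(E>\xi_\alpha)=\alpha$. Let $Q^\star$ be the output law of the population sampler whose anchors are drawn from the law of $(z_1,y_1)$ given $E(z_1)>\xi_\alpha$. Then $\mathbb E\,\TV(Q_n^\star,Q^\star)=O(n^{-1/2})$.
\end{enumerate}
\end{theorem}

By (b), for a constant threshold, part (a) and the rate $n^{-1/2}$ of Theorem \ref{thm:main} also hold with the sample-independent law $Q^\star$ in place of $Q_n^\star$. The constants hidden in Theorem \ref{thm:all} may depend on $m$.

Some condition on $\nu$ is needed to control the anchors. If $\nu$ consists of two equal atoms and $\alpha<1/2$, all population bank energies tie. The empirical anchors are, with probability tending to one, all copies of the rarer atom, so $a_n\to1/2$ in probability.

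\subsection{Lower Bounds}

Consider one class and a constant threshold $\tau$, and fix any $M$ and $\sigma$. Write $Q_n^\star(\mu)$ for the population sampler with energy $E^\mu$. Call an instance $(\nu,\mathcal C,\tau)$ \emph{$\beta$-hard} if there are $c>0$ and a probability measure $\nu'$ with smooth positive density such that the following holds. Put $\nu_n=(1-n^{-1/2})\nu+n^{-1/2}\nu'$. For all large $n$, every $A$, and every law $\widehat Q_n$ computed from the bank,
\[
\max_{\mu\in\{\nu,\nu_n\}}\
\Pr_{\text{bank}\sim\mu^{\otimes n}}
\Big(\TV\big(\widehat Q_n,Q_n^\star(\mu)\big)\ge c\,n^{-\beta}\Big)\ge c .
\]

\begin{theorem}[Sharpness of the rates and of the critical level]\label{thm:lower}
Among instances with a smooth positive density and an attainable threshold, the following hold.
\begin{enumerate}
\item[(a)] An instance is $\frac12$-hard if $\nabla E\ne0$ at some interior point of the cap where $E=\tau$.
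\item[(b)] For all $m\ge4$, $\eps\in(0,1]$ and $s>s_{m-1}$, there is a $\frac14$-hard instance with $E<s$ on the cap.
\item[(c)] Let $2\le m\le1/(5\eps)$, and let $D$ be the largest odd integer not exceeding $1/(5\eps)$. There is a $\frac1{2D}$-hard instance with $\Omega>1/2$. Here $\frac1{2D}\le8\eps$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:lower}. Part (a) shows that the rate in Theorem \ref{thm:main} is optimal. For example, both results apply when $\nu$ is smooth, positive and sufficiently concentrated at the prototype, with $0<\tau<1-\tau_{\rm sem}<s<s_{m-3}$. Part (b), with $A=n$ and hence $a_n=0$, shows that \eqref{eq:main} is false for $s>s_{m-1}$, whatever distribution-free constant replaces $\rho_\sigma$. Part (c) shows that the exponent in Theorem \ref{thm:all}, which is of order $\eps$ when $\Omega>1/2$, is optimal up to an absolute factor for $m\le1/(5\eps)$.

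\section{Examples}

The two experimental settings of \cite{sl} behave very differently under these results.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Setting & $m$ & $\eps$ & $s_{m-3}$ & $s_{m-1}$\\
\midrule
Time series & 4 & 0.02 & 0.00995 & 0.02955\\
Images & 768 & 0.05 & 0.97387 & 0.97394\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Time series generation.}
The critical level is close to zero. Theorem \ref{thm:all} still gives consistency. However, Theorem \ref{thm:lower}(c) applies with $D=9$, so no algorithm can guarantee a rate faster than $n^{-1/18}$, even for smooth positive densities.

\paragraph{Image generation.}
The critical level is close to $1$, the cost between orthogonal vectors, and it is located to within $10^{-4}$. Take a single-class bank whose prototype points along its mean $\mu_1$. By Remark \ref{rem:check}, the cap lies below the critical level as soon as $\tau_{\rm sem}\|\mu_1\|\ge0.027$.

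\section{Conclusion}

For the cosine cost, the margins assumed in the analysis of SBOG follow from the form of the energy. They are linear below an explicit critical level and of H\"older type everywhere. This gives consistency with optimal or order-optimal exponents, and identifies the level at which the rate $n^{-1/2}$ is lost.

Our optimality claims concern the exponent of $n$, and the window $[s_{m-3},s_{m-1}]$ remains open. The constants, notably $e^{s/\eps}$ and $1/c_0$, are too large to certify the bank sizes used in \cite{sl}. Like the concentration bounds there, ours assume a fixed encoder and an i.i.d.\ bank, and do not cover trimmed or local reference sets.

\appendix

\section{Related works}

\paragraph{Outlier generation and level sets.}
The sampler, the quantities $a_n$ and $b_n$, and the coupling of proposal rounds are due to Sun and Liu \cite{sl}. Thresholding SOE is plug-in level set estimation at a fixed bandwidth. Rates in that literature are derived from a margin exponent \cite{polonik,rv} or a nonvanishing gradient on the contour \cite{cgw}. A condition at one contour does not suffice here, because the maximization step compares energies at all levels above the threshold.

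\paragraph{Anti-concentration.}
Density bounds are known for Gaussian maxima \cite{cck,vij}. Eldan and Lee \cite{el} use a one-sided Hessian bound to obtain anti-concentration of a log-density at high levels, under the measure that it defines. Steinerberger \cite{stein} studies sublevel sets under a lower bound on the Laplacian. Integration by parts along $\nabla E/\|\nabla E\|^2$ is the classical device of Malliavin calculus \cite{nualart}, and usually requires negative moments of the gradient. What we add is that, for SOE below the critical level, the singular term has a favorable sign, so no such moments are needed. Lemma \ref{lem:holder} is a Cartan-type estimate proved by the classical method; see \cite{nsv} for general results of this kind.

\paragraph{Estimation of kernel sums.}
For a fixed query, it is standard that random sampling needs order $1/K$ points \cite{cs}. Recent uniform bounds for kernel estimates \cite{portier} and Sinkhorn potentials \cite{bel} use shatter coefficients or metric entropy. Lemma \ref{lem:energy} combines two known ideas: a squared kernel gives a quadratic form in a covariance operator \cite{bach}, and regularized covariance operators concentrate \cite{rcr,tropp}.

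\section{Anti-Concentration of Sinkhorn Outlier Energy}\label{app:anti}

\begin{proof}[Proof of Theorem \ref{thm:anti}]
\emph{Curvature.} Let $\bar u(v)$ and $\Gamma_v$ be the mean and covariance of $G_v$, and put $h(v)=\langle v,\bar u(v)\rangle$. The extension $x\mapsto1-\eps\log\int e^{\langle x,u\rangle/\eps}d\nu(u)$ of $E$ to $\mathbb R^m$ has gradient $-\bar u(v)$ and Hessian $-\Gamma_v/\eps$ at $v$. Differentiating twice along great circles gives, for $x\perp v$,
\begin{equation}\label{eq:hess}
\nabla^2E(v)[x,x]=h(v)\|x\|^2-\eps^{-1}x^\top\Gamma_vx\le h(v)\|x\|^2 .
\end{equation}
Since $\tr\Gamma_v=1-\|\bar u\|^2\le1-h^2$,
\[
\tr\nabla^2E-2h\ge\Phi(h):=(m-3)h-\frac{1-h^2}{\eps}.
\]
The definition of $G_v$ gives $E(v)=1-h(v)+\eps\,\mathrm{KL}(G_v\|\nu)$, so $h\ge1-E$. Set $w=(s_{m-3}-s)/2$ and $a=(m-3)w$. On $\{E\le s+w\}$ we have $h\ge1-s_{m-3}+w$. As $\Phi(1-s_{m-3})=0$ and $\Phi'\ge m-3$ on $[0,1]$,
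\begin{equation}\label{eq:sub}
h>0\quad\text{and}\quad\tr\nabla^2E-2h\ge a\qquad\text{on }\{E\le s+w\}.
\end{equation}

\emph{Integration by parts.} For $\theta>0$, put $N=\|\nabla E\|^2+\theta$ and $X=\nabla E/N$. By \eqref{eq:hess} and \eqref{eq:sub}, on $\{E\le s+w\}$,
\[
\operatorname{div}X=\frac{\tr\nabla^2E}{N}-\frac{2\nabla^2E[\nabla E,\nabla E]}{N^2}\ge\frac aN .
\]
Write $P=\psi^2\omega$. Since $\|X\|\le N^{-1/2}$, completing the square gives, almost everywhere on the same set,
\begin{equation}\label{eq:square}
\operatorname{div}(\psi^2X)\ge\frac{a\psi^2}{N}-\frac{2\psi\|\nabla\psi\|}{\sqrt N}\ge-\frac{\|\nabla\psi\|^2}{a}.
\end{equation}
It suffices to treat $|H|>0$. Define
\[
\chi(x)=\int_{-\infty}^x\Big(\mathbf 1_H(t)-\frac{|H|}{w}\mathbf 1_{[s,s+w]}(t)\Big)dt .
\]
This function is Lipschitz, takes values in $[0,|H|]$, and vanishes on $[s+w,\infty)$. The field $\chi(E)\psi^2X$ is in $W^{1,1}$, so its divergence integrates to zero over the sphere. With \eqref{eq:square}, this yields
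\[
\int\chi'(E)\frac{\|\nabla E\|^2}{N}\,dP
=-\int\chi(E)\operatorname{div}(\psi^2X)\,d\omega
\le\frac{|H|\,\mathcal F(P)}{4a}.
\]
Substitute $\chi'$, use $\|\nabla E\|^2/N\le1$ in its negative part, and let $\theta\downarrow0$. Monotone convergence gives
\[
P(E\in H,\ \nabla E\ne0)\le|H|\Big(\frac1w+\frac{\mathcal F(P)}{4a}\Big)=\rho(P)|H| .
\]
The Hessian of a smooth function vanishes almost everywhere on the zero set of its gradient. By \eqref{eq:sub}, the set $\{E\le s,\ \nabla E=0\}$ is therefore $\omega$-null. This proves the first claim.

\emph{Fisher information of a proposal.} Write $z+\eta=RV$ with $R>0$ and $V\in\mathcal Z$. Then
\[
f_z(v)\propto\int_0^\infty R^{m-1}\exp\Big(-\frac{R^2-2R\langle v,z\rangle}{2\sigma^2}\Big)dR,
\]
so $\nabla\log f_z(v)=\sigma^{-2}\,\mathbb E[R\mid V=v]\,(z-\langle v,z\rangle v)$. By Jensen's inequality,
\[
\mathcal F(P_z)\le\sigma^{-4}\,\mathbb E\big[R^2(1-\langle V,z\rangle^2)\big]
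=\sigma^{-4}\,\mathbb E\|\eta-\langle\eta,z\rangle z\|^2=\frac{m-1}{\sigma^2}.
\]
Since $(m-1)/(m-3)\le3$, we obtain $\rho(P_z)\le\rho_\sigma$.
\end{proof}

\begin{lemma}[H\"older margin at all levels]\label{lem:holder}
There is an absolute constant $c_0\in(0,1)$ such that, for every $\nu\ne\omega$, we have $\Omega>0$ and
\[
\omega(|E-x|\le t)\le16\pi\sqrt m\;t^\gamma\qquad\text{for all }x\in\mathbb R,\ t>0 .
\]
\end{lemma}

\begin{proof}
\emph{The energy is not constant.} If $K$ is constant, integration against $\omega$ shows that it equals the constant $K^\omega$. Then
\[
0=\iint k\,d(\nu-\omega)\,d(\nu-\omega)
=e^{-1/\eps}\sum_{j\ge0}\frac{1}{j!\,\eps^j}\Big\|\int u^{\otimes j}\,d(\nu-\omega)(u)\Big\|^2 .
\]
All moments of $\nu$ and $\omega$ agree, so $\nu=\omega$.

\emph{One complex variable.} Let $g$ be entire, with $|g|\le1$ on the unit disc and $|g(0)|\ge e^{-L}$, $L>0$. We claim that
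\begin{equation}\label{eq:cartan}
\big|\{\zeta\in[0,\tfrac14]:|g(\zeta)|\le t\}\big|\le4\,t^{1/(4L)} .
\end{equation}
Let $\zeta_1,\dots,\zeta_N$ be the zeros of $g$ in $|\zeta|<1/2$, with multiplicity. Jensen's formula gives $N\le L/\log2\le2L$. The product $B(\zeta)=\prod_j2(\zeta-\zeta_j)/(1-4\bar\zeta_j\zeta)$ has modulus one on $|\zeta|=1/2$. Hence $-\log|g/B|$ is harmonic and nonnegative on $|\zeta|<1/2$, and at most $L$ at the origin. By Harnack's inequality it is at most $3L$ on $|\zeta|\le1/4$. On that disc, therefore, $|g(\zeta)|\ge e^{-3L}\prod_j|\zeta-\zeta_j|$, and each factor is less than one. For $N\ge1$, the AM--GM inequality gives
\[
|g(\zeta)|^{-1/(4L)}\le e^{3/4}\prod_j|\zeta-\zeta_j|^{-1/(2N)}\le\frac{e^{3/4}}N\sum_j|\zeta-\zeta_j|^{-1/2}.
\]
Thus $\int_0^{1/4}|g|^{-1/(4L)}\le e^{3/4}\sqrt2<4$, a bound that also holds for $N=0$. Markov's inequality proves \eqref{eq:cartan}.

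\emph{Great circles.} We may assume $x\in[0,2]$ and $t\le1$. The function $F=\eps(K-e^{-x/\eps})$ extends to an entire function on $\mathbb C^m$. On $\mathcal Z$, the mean value theorem gives $e^{-2/\eps}|E-x|\le|F|\le|E-x|$. Choose $v_0$ with $|E(v_0)-x|\ge\Omega/2$. For a unit vector $u\perp v_0$, set
\[
g(\zeta)=\tfrac12e^{-C_1/\eps}F(v_0\cos4\pi\zeta+u\sin4\pi\zeta),\qquad C_1=2e^{4\pi}.
\]
Then \eqref{eq:cartan} applies with $L=(C_1+2)/\eps+\log(4/\Omega)$. On each half-circle from $v_0$ to $-v_0$, the angles at which $|E-x|\le t$ thus have total length at most $16\pi t^{1/(4L)}$. Under $\omega$, the angle from $v_0$ is independent of $u$ and has density $\sin^{m-2}\theta/\int_0^\pi\sin^{m-2}\le\sqrt m$. The lemma follows with $c_0=1/(4C_1+12)$.
\end{proof}

\section{Finite-Sample Stability of Thresholding}

We use the intrinsic matrix Bernstein inequality \cite[Theorem 7.3.1]{tropp} in the following form. Let $S_i$ be independent, centered, symmetric random matrices with $\|S_i\|\le L$ and $\sum_i\mathbb ES_i^2\preceq W$. For $t\ge\|W\|^{1/2}+L/3$,
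\[
\Pr\Big(\Big\|\sum_iS_i\Big\|\ge t\Big)\le\frac{8\tr W}{\|W\|}\exp\Big(-\frac{t^2/2}{\|W\|+Lt/3}\Big).
\]

\begin{proof}[Proof of Lemma \ref{lem:energy}]
Let $t=\sqrt{3\log\{16/(\kappa\delta)\}/(n\kappa)}$, so that $4\eps t\le r_n$ and $t\le1/4$. The kernel $\sqrt k$ has unit diagonal and is a power series in $\langle v,u\rangle$ with positive coefficients. Hence $k(v,u)=\langle\phi(v),\phi(u)\rangle^2$ for unit vectors $\phi(u)$ in a Hilbert space.

Fix a finite set $\mathcal V$ and project all features onto the span of $\phi(\mathcal V)$. The identity still holds for $v\in\mathcal V$, and now $\|\phi(u)\|\le1$. Put
\[
\Sigma=\mathbb E\,\phi(z_1)\phi(z_1)^\top,\qquad
x_i=(\Sigma+\kappa I)^{-1/2}\phi(z_i),\qquad
T=\mathbb E\,x_1x_1^\top .
\]
Then $\|x_i\|^2\le1/\kappa$, $T\preceq I$ and $\tr T\le1/\kappa$. The matrices $S_i=(x_ix_i^\top-T)/n$ satisfy $\|S_i\|\le1/(n\kappa)$ and $\sum_i\mathbb ES_i^2\preceq T/(n\kappa)$. Obtain $W$ from $T/(n\kappa)$ by raising one largest eigenvalue to $1/(n\kappa)$. Then $\tr W/\|W\|\le2/\kappa$, our $t$ is in the admissible range, and
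\[
\Pr\Big(\Big\|\sum_iS_i\Big\|\ge t\Big)\le\frac{16}\kappa e^{-n\kappa t^2/3}=\delta .
\]
Evaluate the quadratic form of $\sum_iS_i$ at $(\Sigma+\kappa I)^{1/2}\phi(v)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:rel}
|\widehat K(v)-K(v)|\le t\,(K(v)+\kappa)
\end{equation}
for all $v\in\mathcal V$. Let $\mathcal V$ increase to a countable dense set. By continuity, \eqref{eq:rel} holds on all of $\mathcal Z$ with probability at least $1-\delta$.

If $E(v)\le s$, then $|\widehat K/K-1|\le2t\le1/2$ at $v$, so $|\widehat E(v)-E(v)|\le4\eps t\le r_n$. For arbitrary $v$, put $x=\min\{E(v)-r_n,s\}$. Then $K(v)\le e^{-x/\eps}e^{-4t}$ and $\kappa\le e^{-x/\eps}$. Hence $\widehat K(v)\le e^{-x/\eps}(e^{-4t}+2t)\le e^{-x/\eps}$, which means $\widehat E(v)\ge x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:thr}]
By \eqref{eq:good}, $E(v)<\tau-r_n$ implies $\widehat E(v)<\tau$, and $E(v)>\tau+r_n$ implies $\widehat E(v)\ge\tau$. For the second claim, apply Theorem \ref{thm:anti} with $H=[\tau-r_n,\tau+r_n]$.
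\end{proof}

\section{Consistency of the Sampler}\label{app:sampler}

Define the concentration function of a single proposal by
\[
\mathcal L(t)=\sup_{z,y,x}P_z\big(\mathcal C_y\cap\{x\le E\le x+t\}\big).
\]
The next lemma uses the coupling of \cite{sl}. A different normalization step removes the factor $2$ in \eqref{eq:old}.

\begin{lemma}[Reduction to one proposal]\label{lem:couple}
For $t>0$ we have $b_n(t)\le3M\mathcal L(2t)$. If $E\le s$ on every cap, then on the event \eqref{eq:good},
\[
\TV(Q_n^{\rm SBOG},Q_n^\star)\le\frac{a_n+b_n(r_n)}{p_n^\star}.
\]
\end{lemma}

\begin{proof}
\emph{Near-ties.} Condition on the bank and the anchor. Some proposal in the cap has energy within $2t$ of $\tau_n^\star$ with probability at most $2M\mathcal L(2t)$. Let $T_j$ be the largest energy among the proposals in the cap other than $V_j$, or $-\infty$ if there are none. If the two largest feasible energies differ by at most $2t$, then some $V_j$ lies in the cap and has $E(V_j)\in[T_j,T_j+2t]$. Since $T_j$ is independent of $V_j$, this has probability at most $M\mathcal L(2t)$.

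\emph{Thresholds.} We may assume $p_n^\star>0$, which forces $\tau_n^\star\le s$. Suppose the threshold uses the $j$th smallest bank energy, whose population value is $x$. Then $x\le\tau_n^\star\le s$. By \eqref{eq:good}, at least $j$ bank points have $\widehat E\le x+r_n$, and at least $n-j+1$ have $\widehat E\ge x-r_n$. Thus $|\widehat\tau_n-\tau_n^\star|\le r_n$. For a constant threshold this is trivial.

\emph{One round.} Couple the two anchors so that they differ with probability $a_n$, and share the proposals when they agree. Outside the event defining $b_n(r_n)$, the feasible sets and their maximizers then coincide. Let $W$ and $W^\star$ be the results of the round, with $\bot$ denoting failure. We have $\Pr(W\ne W^\star)\le\beta:=a_n+b_n(r_n)$.

\emph{Repeated rounds.} The bound is trivial unless $\beta<p_n^\star$. In that case $\widehat p=\Pr(W\ne\bot)>0$, and the output laws are those of $W$ and $W^\star$ conditioned on success. Let $p=\max\{\widehat p,p_n^\star\}$. On class--latent pairs, the measure $\mu_0=\Pr(W=W^\star\in\cdot\,)$ has mass at least $p-\beta$. Both output laws dominate $\mu_0/p$, so their distance is at most $\beta/p$.
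\end{proof}

We also record two facts about anchors. First, by the Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart}, with probability at least $1-\delta$, every interval $H$ satisfies
\begin{equation}\label{eq:dkw}
\frac1n\#\{i:E(z_i)\in H\}\le\nu(E\in H)+u_n,
\qquad u_n=\sqrt{\frac{2\log(2/\delta)}n}.
\end{equation}
Second, let $A<n$ and let $\xi$ be the $(A+1)$th largest population bank energy. On the event \eqref{eq:good}, if $\xi+r_n<s$ or $s=2$, then
\begin{equation}\label{eq:anchor}
I^\star\setminus\widehat I\subset\{i:\xi\le E(z_i)\le\xi+2r_n\}.
\end{equation}
Indeed, given $i\in I^\star\setminus\widehat I$, pick $j\in\widehat I\setminus I^\star$. Then $E(z_j)\le\xi\le E(z_i)$ and $\widehat E(z_i)\le\widehat E(z_j)\le\xi+r_n$. The bound $E(z_i)\le\xi+2r_n$ follows from the second part of \eqref{eq:good} if $\xi+r_n<s$, and from the first part if $s=2$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
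Since $E\le s$ on the caps, Theorem \ref{thm:anti} gives $\mathcal L(t)\le\rho_\sigma t$. Part (a) follows from Lemmas \ref{lem:energy} and \ref{lem:couple}.

For (b), work on the events \eqref{eq:good} and \eqref{eq:dkw}, and put $\beta=2\rho(\nu)r_n+u_n$. It suffices to show $a_n\le2\beta/\alpha$. This is trivial if $A=n$ or $\beta>\alpha/2$. Otherwise, apply Theorem \ref{thm:anti} with $P=\nu$. The fraction of bank points with $E\ge s-2r_n$ is at most $\nu(E>s)+\beta\le\alpha\le A/n$. Hence $\xi+2r_n<s$. Now \eqref{eq:anchor}, \eqref{eq:dkw} and Theorem \ref{thm:anti} give $Aa_n\le n\beta$, so $a_n\le\beta/\alpha$. The final assertion follows from \eqref{eq:p0}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
\emph{Part (a).} Fix $\delta$ and take $s=2$, so that $E\le s$ everywhere and $r_n=O(n^{-1/2})$. Lemmas \ref{lem:holder} and \ref{lem:couple}, with $f_z\le\overline f$, give $b_n(r_n)=O(n^{-\gamma/2})$. On the events \eqref{eq:good} and \eqref{eq:dkw}, the inclusion \eqref{eq:anchor} gives
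\[
\alpha a_n\le\sup_x\nu(|E-x|\le r_n)+u_n .
\]
By Lemma \ref{lem:holder} and absolute continuity, the right side tends to zero. It is $O(n^{-\gamma/2})$ if the density is bounded. Lemma \ref{lem:couple} and \eqref{eq:p0} finish the proof, since $\delta$ was arbitrary.

\emph{Part (b).} By Lemma \ref{lem:holder}, $E(z_1)$ has no atoms, so $\xi_\alpha$ exists. Let $\lambda_i$ be the sub-probability law of the pair accepted in one population round from $(z_i,y_i)$. The threshold is constant, so the pairs $(E(z_i),\lambda_i)$ are i.i.d. Define
\[
\Lambda_n=\frac1n\sum_{i\in I^\star}\lambda_i,
\qquad
\Lambda_n'=\frac1n\sum_{i=1}^n\mathbf 1\{E(z_i)>\xi_\alpha\}\lambda_i,
\qquad
\Lambda=\mathbb E\Lambda_n' .
\]
Then $Q_n^\star$ and $Q^\star$ are the normalizations of $\Lambda_n$ and $\Lambda$, and $\|\Lambda\|_1\ge\alpha p_0$.

The two index sets are nested. One has size $\lceil\alpha n\rceil$ and the other has size $\mathrm{Bin}(n,\alpha)$, so $\mathbb E\|\Lambda_n-\Lambda_n'\|_1\le2/\sqrt n$. In each class, $\lambda_i$ has density at most $M\overline f$ with respect to $\omega$. Bounding the variance pointwise and integrating gives $\mathbb E\|\Lambda_n'-\Lambda\|_1\le N_{\rm cl}M\overline f/\sqrt n$. Therefore
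\[
\mathbb E\,\TV(Q_n^\star,Q^\star)
\le\frac{\mathbb E\|\Lambda_n-\Lambda\|_1}{\|\Lambda\|_1}
\le\frac{2+N_{\rm cl}M\overline f}{\alpha p_0\sqrt n}.\qedhere
\]
\end{proof}

\section{Proof of the Lower Bounds}\label{app:lower}

We use Le Cam's two-point method with the Bretagnolle--Huber inequality, $P(B)+P'(B^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $B$ \cite[Chapter 2]{tsy}.

\begin{lemma}[Flat contours are hard]\label{lem:two}
Let $\nu$ have a smooth positive density, let $v_0$ be an interior point of the cap, and let $D\ge1$. Suppose that every neighborhood $U$ of $v_0$ satisfies
\[
\omega(U\cap\{\tau\le E\le\tau+t\})\ge c_U\,t^{1/D}
\]
for some $c_U>0$ and all small $t>0$. Then the instance is $\frac1{2D}$-hard.
\end{lemma}

\begin{proof}
Take $\nu'=G_{v_0}$. Since $k(v_0,\cdot)$ is not $\nu$-almost surely constant,
\[
K^{\nu'}(v_0)=\frac{\int k(v_0,u)^2\,d\nu(u)}{K(v_0)}>K(v_0).
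\]
Hence $K^{\nu'}\ge(1+c_1)K$ on a neighborhood $U\subset\mathcal C$ of $v_0$, for some $c_1>0$. Put $t_n=\frac\eps2\log(1+c_1n^{-1/2})$ and $B_n=U\cap\{\tau\le E\le\tau+t_n\}$. On $U$ we have $E^{\nu_n}\le E-2t_n$, so $E^{\nu_n}<\tau$ on $B_n$. Thus $Q_n^\star(\nu_n)(B_n)=0$ for every bank.

Under the energy $E$, the first round returns a point of $B_n$ if $V_1\in B_n$ and all other proposals miss the cap. Since $\omega(\mathcal C)\le1/2$, for every bank and all large $n$,
\[
Q_n^\star(\nu)(B_n)\ge\underline f\,\omega(B_n)\,(\underline f/2)^{M-1}\ge2c_2n^{-1/(2D)}
\]
with some $c_2>0$. The event $\{\widehat Q_n(B_n)\ge c_2n^{-1/(2D)}\}$ therefore forces an error of at least $c_2n^{-1/(2D)}$ under $\nu_n$. Its complement forces the same error under $\nu$. Finally,
\[
\mathrm{KL}(\nu_n^{\otimes n}\|\nu^{\otimes n})\le n\chi^2(\nu_n\|\nu)=\chi^2(\nu'\|\nu)<\infty .
\]
One of the two error probabilities is thus at least $\frac14e^{-\chi^2(\nu'\|\nu)}$.
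\end{proof}

Call a measure \emph{zonal} if it is invariant under the orthogonal maps that fix the first basis vector $e_1$. Its energy depends only on $v_1$. Smoothing with the heat kernel shows that every zonal probability measure is a weak limit of zonal ones with smooth positive densities. Along such a sequence, $K$ and $E$ converge uniformly with all their derivatives.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Part (a).} Near a point where $\nabla E\ne0$, the function $E$ can be taken as a coordinate. Lemma \ref{lem:two} applies with $D=1$.

\emph{Part (b).} The ratio $(1-h^2)/\{(m-1)\eps h\}$ decreases in $h$ and equals one at $h=1-s_{m-1}$. Choose $h_0>0$ slightly below this value, so that
\[
1-h_0<s,\qquad h_0<\frac{1-h_0^2}{(m-1)\eps}<2h_0 .
\]
First let $\nu$ be the law of $(h_0,\sqrt{1-h_0^2}\,W)$, with $W$ uniform on $S^{m-2}$. Regard $E$ as a smooth even function of the angle $\theta$ from $e_1$. Since $G_{e_1}=\nu$, formula \eqref{eq:hess} gives
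\[
E(0)=1-h_0<s,\qquad E''(0)=h_0-\frac{1-h_0^2}{(m-1)\eps}<0 .
\]
The moment bound $\mathbb EW_1^{2j}\le(2j-1)!!/(m-1)^j$ yields $\mathbb Ee^{tW_1}\le e^{t^2/(2(m-1))}$. Consequently,
\[
E(\pi/2)\ge1-\frac{1-h_0^2}{2(m-1)\eps}>E(0).
\]
Now replace $\nu$ by a zonal approximation with smooth positive density for which $E(0)<s$, $E''(0)<0$ and $E(\pi/2)>E(0)$ still hold.

There is a first angle $\theta_1\in(0,\pi/2)$ with $E(\theta_1)=E(0)$. Take the cap $\{\theta\le\theta_1\}$, on which $E\le E(0)<s$. Let $\tau$ be the minimum of $E$ on this cap, attained at some $\theta_0\in(0,\theta_1)$. The threshold is attainable because $E(0)>\tau$. Near $\theta_0$ we have $0\le E(\theta)-\tau\le C(\theta-\theta_0)^2$. Lemma \ref{lem:two} applies with $D=2$ at any point of angle $\theta_0$.

\emph{Part (c).} Put $\lambda=1/\eps$, so that $m,D\le\lambda/5$. We will cancel a Taylor polynomial of a kernel sum by adding a positive measure. For a zonal probability measure $\mu$, write $K^\mu(v)=g(v_1)$, and let $R$ be the Taylor polynomial of $g$ at $1/2$ of degree $D-1$. For $\mu=\delta_{-e_1}$ we have $g(x)=e^{-\lambda(1+x)}$, and on $[-1,1]$,
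\[
|R|\le e^{-3\lambda/2}\sum_{j<D}\frac{(3\lambda/2)^j}{j!}<3^De^{-\lambda}<e^{-\lambda/2}.
\]
As $D$ is odd and $g(-1)=1$, it follows that
\begin{equation}\label{eq:strict}
\max_{[-1,1]}|R|<3^De^{-\lambda},\qquad
g^{(D)}(1/2)<0,\qquad
g(-1)-R(-1)+e^{-\lambda/2}>1 .
\end{equation}
Fix a zonal $\mu$ with smooth density for which \eqref{eq:strict} still holds.

Let $\mathsf T\varphi(v)=(K^\omega)^{-1}\int k(v,u)\varphi(u)\,d\omega(u)$, so that $\mathsf T1=1$. By the Funk--Hecke formula, $\mathsf T$ multiplies spherical harmonics of degree $l$ by $\mathrm I_{l+m/2-1}(\lambda)/\mathrm I_{m/2-1}(\lambda)$. Here $\mathrm I_b$ is the modified Bessel function, which decreases in its order $b\ge0$. For $2(b+1)\le\lambda$, the Bessel recurrence gives
\[
\mathrm I_b(\lambda)=\mathrm I_{b+2}(\lambda)+\frac{2(b+1)}{\lambda}\mathrm I_{b+1}(\lambda)\le2\,\mathrm I_{b+1}(\lambda).
\]
Since $m+2D\le\lambda$, the multipliers with $l\le D$ are at least $2^{-D}$.

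The harmonics of degree at most $D$ span the restrictions to $\mathcal Z$ of polynomials of degree at most $D$. This space has dimension at most $\binom{D+m}{m}\le2^{D+m}$. By rotation invariance, its reproducing kernel equals its dimension on the diagonal, so its elements satisfy $\|\varphi\|_\infty\le2^{(D+m)/2}\|\varphi\|_{L^2(\omega)}$. Hence there is a polynomial $\varphi$ with $\mathsf T\varphi(v)=R(v_1)$ and
\[
\|\varphi\|_\infty\le2^{(D+m)/2}\,2^D\,3^De^{-\lambda}\le12^{\lambda/5}e^{-\lambda}<e^{-\lambda/2},
\]
where the last step uses $\log12<5/2$. With $Z$ a normalizing constant, define
\[
\nu=\frac1Z\Big(\mu+\frac{e^{-\lambda/2}-\varphi}{K^\omega}\,\omega\Big),
\qquad\text{so that}\qquad
K(v)=\frac{g(v_1)-R(v_1)+e^{-\lambda/2}}{Z}.
\]
This probability measure has a smooth positive density.

Take the cap $\{v_1\ge0\}$, and let $\tau$ be the value of $E$ on $\{v_1=1/2\}$. The third inequality in \eqref{eq:strict} gives $E(-e_1)<\tau-1/2$, so $\Omega>1/2$. The second gives $0<E(v)-\tau\le C(v_1-1/2)^D$ for $v_1$ slightly above $1/2$. The threshold is therefore attainable, and Lemma \ref{lem:two} applies at any point with $v_1=1/2$. Finally, $D\ge\max\{1,\lambda/5-2\}\ge\lambda/15$, so $1/(2D)\le8\eps$.
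\end{proof}

\end{document}
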